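# THE ENTROPY COST OF SUPERPOSITION: HOW MUCH AN OVERLAID MEMORY MUST KNOW ABOUT ITS ADDRESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-associator stores items by overlaying their traces. Its user supplies an address and wants only the datum, so none of the memory's entropy would seem to be needed for addresses. We show that accurate superposition makes this impossible, and we determine the cost.

Items are independent, with uniform addresses and data uniform on $q$ values. Their traces may be combined by any commutative, associative operation. The detector is arbitrary, sees the trace and one stored address, and must err with probability at most $\epsilon$ when $M+1$ items are held. For large $M$ and long addresses, the least possible entropy per item of the trace of $M$ items is

$$\Big(1-\frac1q\Big)\log_2\frac{q-1}{q\epsilon}+\frac1q\log_2 (q-1)!+o(1),$$

where $o(1)$ vanishes with $\epsilon\log_2(q/\epsilon)$. If traces are added in a group, the minimum is larger by $(1-1/q)\log_2 e+o(1)$. A stored bit thus costs about $\frac12\log_2(1/2\epsilon)$ bits in general and $\frac12\log_2(e/2\epsilon)$ bits in an additive memory. For detectors that return a list always containing the datum, the limiting minimum is found exactly at every accuracy. The lower bound also extends to history-independent storage of distinct addresses, provided the memory works at twice the load and the addresses are long.

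# Chapter 1. Introduction

Mumme [16] proposed that memories be judged by the entropy of their traces. In his *access-memory*, each address-datum pair generates a trace, the traces are combined symmetrically, and a datum is retrieved by presenting its address alone. His *retrievable-fraction* divides the information recovered in this way by the entropy of the combined trace. His corollary (3.11) makes all of that entropy informative about the data, under the hypothesis that the trace is independent of the addresses. He left open whether overlaid memories can approach his optimal figures of merit.

We ask whether that hypothesis can hold. **If an accurate memory is built by superposition, how much must it know about its addresses?**

A memory computed from all its items at once need know almost nothing about them: static retrieval structures use barely more space than their data [5]. If items arrive one at a time and the state may depend on their order, an overhead of $O(\log\log M)$ bits per item suffices for a polynomial address space [4]. Kuszmaul, Putterman, Xu, Zhou and Zhou [12] determined the order of the optimal overhead in that setting. The cost of updating data at fixed addresses is studied in [8].

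A cost of $\log(1/\epsilon)$ per item is familiar when a structure must *reject addresses that were never stored*. This is the case for membership filters [1, 2, 7] and for the Bloom maps of Talbot and Talbot [18]. Kuszmaul, Liang and Zhou [11] proved that filters with deletions need a further $\log e$ bits per item. These lower bounds do not apply here, since our detector may answer anything at an unused address. Other related work gives bounds of order $\log(1/\epsilon)$, up to constant factors, for several sketching problems [15], and studies the entropy of commutative sketches for counting [17].

This paper has three aims:

1. **Address-information:** to show that superposition itself forces a trace to carry information about its addresses.
2. **Minimal cost:** to evaluate the resulting entropy per item, including its constant term, for general and for additive superposition.
3. **Figures of merit:** to find the best retrievable-fraction of an accurate superposed memory, and to draw the consequences for the linear-associator.

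## 1.1. Overview of the Argument

Imagine writing two different data at the same address. The result does not depend on which was written last, so it is read incorrectly for at least one of them. Hence one of the two writes, made alone, leaves a trace in which the other write would fail.

At a fresh address such failure is rare, because the memory is accurate. At a used address we have just seen that it is common. The trace therefore distinguishes used addresses from fresh ones. With $q$ data the pairwise conflicts form a tournament, and the transitive tournament gives the factorial in the formula.

## 1.2. Methods and Scope

Chapter 2 gives the definitions. Chapter 3 proves lower bounds valid for every $M$. Chapter 4 gives matching constructions for large $M$ and evaluates the minimal costs. The lower bound for additive memories needs a further estimate and is proved in the appendix. Cost always means entropy, as in [16], and computation time is not restricted.

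# Chapter 2. Definitions and Basic Relations

## 2.1. Notation

We write $\log$ for $\log_2$, $\mathcal H$ for the binary entropy function, and $\mathrm{KL}$ for relative entropy. Standard facts of information theory are taken from [3].

The **items** $X_m=(A_m,D_m)$, $m=1,2,\ldots$, are i.i.d. The **address** $A_m$ is uniform on $\{-1,1\}^{n_I}$. The **datum** $D_m$ is independent of it and uniform on $\{0,\ldots,q-1\}$, where $q\ge2$. Throughout, $0<\epsilon<1-1/q$, and

$$\eta=\frac{q\epsilon}{q-1},\qquad R(q,\epsilon)=\frac1q\sum_{j=1}^{q-1}\log\frac j\eta,\qquad \varphi(q,\epsilon)=\mathcal H(\epsilon)+\epsilon\log(q-1). \tag{2.1}$$

The quantity $R$ is the expression in the abstract. We have $R(2,\epsilon)=\frac12\log(1/2\epsilon)$, and Stirling's formula gives

$$R(q,\epsilon)=\log q+\Big(1-\frac1q\Big)\log\frac1\epsilon-\log e+O\Big(\frac{\log q}{q}\Big). \tag{2.2}$$

The correction $\varphi$ tends to zero with $\epsilon\log(q/\epsilon)$.

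## 2.2. Formal Definition of Superposed Memory

**Definition 1:** A **superposed memory** consists of a commutative monoid $(\mathcal S,\oplus)$, a storage function $t(a,d)\in\mathcal S$, and a **detector** $\rho(s,a)\in\{0,\ldots,q-1\}$. Its **trace** at load $k$ is

$$T_k=t(X_1)\oplus\cdots\oplus t(X_k).$$

The memory is **additive** if $\mathcal S$ is a group.

A linear-associator is additive, whatever codes are used for its inputs and outputs. The Willshaw net [19] and the Bloom filter are superposed memories under bitwise OR.

**Definition 2:** A superposed memory is an **$(M,\epsilon)$-memory**, $M\ge1$, if

$$P\big(\rho(T_{M+1},A_1)\ne D_1\big)\le\epsilon .$$

Its **cost** is $H(T_M)/M$.

The entropy is thus measured while there is room for one more item. For additive memories $H(T_{M+1})\ge H(T_M)$, so the lower bounds also hold for the final trace.

For general monoids the spare write is essential. Take any symmetric function of $M$ items. In the monoid of multisets of items, identify the multisets of size $M$ on which the function agrees, and identify all larger multisets with one another. The quotient is a commutative monoid. In this way any static structure can be disguised as a superposed memory that is destroyed by the next write.

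The entropy of a trace splits as follows. Since the items are independent and enter symmetrically,

$$\frac{H(T_M)}M\ \ge\ I(X_1;T_M)=I(A_1;T_M)+I(D_1;T_M\mid A_1). \tag{2.3}$$

We call the two terms the **address-information** and the **datum-information**. An observer of $(T_k,A_1)$, $1\le k\le M$, can superpose $M+1-k$ independent items and then apply the detector. By Fano's inequality, every $(M,\epsilon)$-memory therefore satisfies

$$I(D_1;T_k\mid A_1)\ge\log q-\varphi(q,\epsilon). \tag{2.4}$$

## 2.3. Two Inequalities

Let $A$ and $T$ take finitely many values, and let $A'$ be a copy of $A$ independent of $T$. For any positive function $f$,

$$I(A;T)\ \ge\ E\log f(A,T)-\log Ef(A',T). \tag{2.5}$$

This is the Donsker–Varadhan inequality. It follows by applying Jensen's inequality to $E\log[f(A,T)p(A)p(T)/p(A,T)]$.

The second inequality rests on Landau's condition for the scores of a tournament [13].

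**Lemma 1:** Let $d,d'$ range over a set of $r$ values. Suppose that $b(d,d')\ge0$ and $b(d,d')+b(d',d)\ge1$ whenever $d\ne d'$. If $\theta_d\ge\sum_{d'\ne d}b(d,d')$ for each $d$, then for every $x>0$

$$\sum_d\log\Big(1+\frac{\theta_d}x\Big)\ \ge\ \sum_{j=0}^{r-1}\log\Big(1+\frac jx\Big).$$

**Proof:** Relabel so that $\theta_0\le\cdots\le\theta_{r-1}$. Counting the pairs among the first $k$ values gives $\sum_{j<k}(\theta_j-j)\ge0$ for each $k\le r$.

Put $g(y)=\log(1+y/x)$. By concavity,

$$\sum_j\big(g(\theta_j)-g(j)\big)\ge\sum_j g'(\theta_j)(\theta_j-j).$$

The factors $g'(\theta_j)$ are positive and non-increasing, so summation by parts shows that the right side is non-negative. ∎

# Chapter 3. Address-Information of Overlaid Memory

## 3.1. The Basic Bound

**Theorem 1:** Every $(M,\epsilon)$-memory satisfies

$$I(A_1;T_M)\ge R(q,\epsilon)-\log q,\qquad \frac{H(T_M)}M\ge R(q,\epsilon)-\varphi(q,\epsilon). \tag{3.1}$$

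**Proof:** Let $\theta(a,s)$ count the data that would be misread if written at $a$ on top of $s$:

$$\theta(a,s)=\#\{d' : \rho(s\oplus t(a,d'),a)\ne d'\}.$$

For an independent address $A'$, the mean of $\theta(A',T_M)$ is $q$ times the error probability at load $M+1$. With $f=1+\theta/\eta$ we get

$$Ef(A',T_M)\le1+q\epsilon/\eta=q. \tag{3.2}$$

Now consider the stored address. Condition on $A_1=a$ and on the combined trace $s$ of items $2,\ldots,M$. The datum $D_1$ remains uniform. Put

$$\theta_d=\theta(a,s\oplus t(a,d)),\qquad b(d,d')=\mathbf 1\{\rho(s\oplus t(a,d)\oplus t(a,d'),a)\ne d'\}.$$

The same trace is presented to the detector in $b(d,d')$ and in $b(d',d)$. For $d\neq d'$ its answer cannot equal both, so $b(d,d')+b(d',d)\ge1$. Lemma 1 gives

$$E\log f(A_1,T_M)\ \ge\ \frac1q\sum_{j=1}^{q-1}\log\Big(1+\frac j\eta\Big)\ \ge\ R(q,\epsilon). \tag{3.3}$$

The first assertion follows from (2.5), (3.2) and (3.3). The second then follows from (2.3) and (2.4). ∎

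In particular, the trace cannot be independent of the addresses once $\epsilon$ is small enough that $R(q,\epsilon)>\log q$.

## 3.2. Retrieval Without Guessing

A **list-detector** maps $(T_{M+1},A_1)$ to a set of data that always contains $D_1$. Its **ambiguity** is the expected fraction of the other $q-1$ values that it also lists. For this task there is a bound with no correction term.

Let $P_{a,d}$ be the law of $T_{M+1}$ given $X_1=(a,d)$. Put

$$Z_a(d,d')=\sum_s\sqrt{P_{a,d}(s)P_{a,d'}(s)},$$

and let $Z$ be the average of this Bhattacharyya coefficient over all addresses and all pairs $d\ne d'$.

**Theorem 2:** Every superposed memory satisfies $H(T_M)/M\ge\log(1/Z)$. If it has a list-detector of ambiguity at most $p$, then

$$H(T_M)/M\ge\log(1/p). \tag{3.4}$$

**Proof:** Let $P$ be the law of $T_M$, and let $Q_{a,d}$ be its law given $X_1=(a,d)$. Fix $a$ and $d\ne d'$, and let $Q$ be the law of $T_{M-1}\oplus t(a,d)\oplus t(a,d')$.

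Superposing $t(a,d)$ carries $Q_{a,d'}$ to $Q$, and carries $P$ to $P_{a,d}$. The same holds with $d$ and $d'$ exchanged. The data-processing inequality, followed by Jensen's inequality, gives

$$\begin{aligned}
\tfrac12\mathrm{KL}(Q_{a,d'}\|P)+\tfrac12\mathrm{KL}(Q_{a,d}\|P)
&\ge\tfrac12\mathrm{KL}(Q\|P_{a,d})+\tfrac12\mathrm{KL}(Q\|P_{a,d'})\\
&=E_Q\log\frac{Q}{\sqrt{P_{a,d}P_{a,d'}}}\\
&\ge-\log Z_a(d,d').
\end{aligned}$$

The left side averages to $I(X_1;T_M)$, and the right side averages to at least $-\log Z$. The first assertion now follows from (2.3).

On the common support of $P_{a,d}$ and $P_{a,d'}$, a list-detector must list both values. Since $\sqrt{xy}\le(x+y)/2$,

$$Z_a(d,d')\le\tfrac12P_{a,d}(d'\text{ is listed})+\tfrac12P_{a,d'}(d\text{ is listed}).$$

Averaging gives $Z\le p$. ∎

## 3.3. Memories That Refuse a Repeated Address

The preceding proofs write twice at one address. Superposition always permits this, but a data structure might not. We now obtain the same bound without such a write, at the price of more spare capacity. The first step concerns two memories that are built separately and consulted together.

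**Theorem 3:** Let $T$ be any symmetric function of $X_1,\ldots,X_M$, and let $T'$ be the same function of $M$ further items. Suppose a possibly randomized detector, given the unordered pair $\{T,T'\}$ and $A_1$, recovers $D_1$ with error at most $\epsilon$. Then (3.1) holds with $T$ in place of $T_M$.

**Proof:** Let $\pi_a(d\mid s,s')$ be the probability of the answer $d$. It is symmetric in $s,s'$. For each $a$, take independent $S_0,\ldots,S_{q-1}$, where $S_d$ has the law of $T$ given $X_1=(a,d)$. Define

$$\theta(a,s)=\sum_{d'}E\big[1-\pi_a(d'\mid s,S_{d'})\big],\qquad f=1+\theta/\eta.$$

By symmetry $E\theta(A',T)\le q\epsilon$, so (3.2) holds.

The numbers $b(d,d')=1-\pi_a(d'\mid S_d,S_{d'})$ satisfy the hypothesis of Lemma 1 for every outcome. Also

$$\theta(a,S_d)\ge E\Big[\sum_{d'\ne d}b(d,d')\ \Big|\ S_d\Big].$$

Conditional Jensen's inequality therefore gives

$$E\log f(a,S_d)\ge E\log\Big(1+\frac1\eta\sum_{d'\ne d}b(d,d')\Big).$$

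Averaging over $d$ and $a$ and applying Lemma 1 yields (3.3). Relation (2.3) holds because $T$ is symmetric, and (2.4) holds because $T'$ is independent of $(X_1,T)$. The proof concludes as before. ∎

Call a memory **history-independent** if it assigns a trace $T(\omega)$ to every set $\omega$ of at most $2M$ items with distinct addresses, and if the trace after an insertion at a new address is determined by the old trace and the inserted item. Collections with a repeated address receive one special trace.

**Corollary 1:** Suppose that, for a history-independent memory holding $2M$ items, the probability that the addresses are distinct and $D_1$ is misread is at most $\epsilon_0$. Then the trace of $M$ items satisfies (3.1) for any $\epsilon$ with

$$\epsilon_0+6M^2\,2^{-n_I}\le\epsilon<1-1/q .$$

**Proof:** Let $\omega,\omega'$ be the two halves of the items. Given their traces, draw $\tilde\omega,\tilde\omega'$ independently from the corresponding conditional laws, and read address $A_1$ in $T(\tilde\omega\cup\tilde\omega')$. This detector is symmetric in the two traces.

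Each of $(\omega,\omega')$, $(\tilde\omega,\omega')$ and $(\tilde\omega,\tilde\omega')$ consists of $2M$ i.i.d. items. Each therefore contains a repeated address with probability at most $2M^22^{-n_I}$. If none does, then

$$T(\omega\cup\omega')=T(\tilde\omega\cup\omega')=T(\tilde\omega\cup\tilde\omega').$$

The first equality comes from inserting $\omega'$ into the trace $T(\omega)=T(\tilde\omega)$. The second comes from inserting $\tilde\omega$ into $T(\omega')=T(\tilde\omega')$. The new detector thus has error at most $\epsilon$, and Theorem 3 applies. ∎

For example, fix $q$ and take $\epsilon_0=0$ and $n_I=\lceil3\log M\rceil$. An error-free history-independent memory then needs $(1-1/q)\log M-O(1)$ bits per item. If it uses a random seed, this holds for each value of the seed. When the state may depend on the order of insertion, $O(\log\log M)$ bits per item suffice [4, 12].

# Chapter 4. Evaluation of the Minimal Cost

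## 4.1. Tables

The constructions use one **table** for each datum that is recorded. A table is written only by items carrying its datum, and it **accepts** every address written into it. The first kind below is a compressed Bloom filter, as in Mitzenmacher [14]; see [10] for the corresponding compression of Willshaw nets. The second counts fingerprints of the kind used in [2].

**Lemma 2:** Fix $q$, $0<p<1$ and $\gamma>0$. For all large $M$, and $n_I$ large enough, there are tables that after $M$ items accept an independent address with probability at most $p$, and whose entropy is at most

1. $(M/q)\,[\log(1/p)+\gamma]$, with bits combined by OR;
2. $(M/q)\,[\log(e/p)+p\log e+\gamma]$, with integers combined by addition.

**Proof:** For the first kind, fix $\beta>0$ and define $c$ by

$$c\beta e^{-\beta}=(1+1/\beta)\ln(1/p).$$

Take $m\sim cM/q$ bits and a dyadic rational $\alpha\sim\beta q/M$. Using disjoint groups of its components, an address selects each bit independently with probability $\alpha$. Writing sets the selected bits. An address is accepted if all the bits it selects are set.

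If $L$ of the items carry the table's datum, an independent address is accepted with probability $(1-\alpha(1-\alpha)^L)^m$. Since $L/M\to1/q$ in probability, the mean of this expression tends to

$$\exp(-c\beta e^{-\beta})=p^{1+1/\beta}<p .$$

Each bit is unset with probability $(1-\alpha/q)^M\to e^{-\beta}$. Using $\mathcal H(z)\le z\log(e/z)$, the entropy of the table is at most

$$(M/q)\big[(1+1/\beta)^2\log(1/p)+o(1)\big].$$

A large $\beta$ gives the first claim.

For the second kind, take $m=\lceil M/(qp)\rceil+1$ counters. An address, read as a binary integer, selects a counter by its residue modulo $m$. Writing increments that counter, and acceptance means that it is non-zero. As $n_I$ grows, the union bound on the acceptance probability tends to $\lambda=M/(qm)<p$.

A non-negative integer variable of mean $y$ has entropy at most

$$g(y)=(1+y)\log(1+y)-y\log y\ \le\ y\log(e/y)+y^2\log e.$$

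The function $g$ is concave and the means of the counters average to $\lambda$. The table therefore has entropy at most $mg(\lambda)$. Since $\lambda\to p$, the second claim follows. ∎

## 4.2. The Minimal Costs

Let $C(q,\epsilon)$ be the lower limit, as $M\to\infty$, of the infimum of the costs of $(M,\epsilon)$-memories, with $n_I$ unrestricted. Define $C_+(q,\epsilon)$ in the same way for additive memories. Define $C_{\rm list}(q,p)$ in the same way for superposed memories with a list-detector of ambiguity at most $p$.

**Theorem 4:** For all $q\ge2$, $0<\epsilon<1-1/q$ and $0<p<1$,

$$R(q,\epsilon)-\varphi(q,\epsilon)\ \le\ C(q,\epsilon)\ \le\ R(q,\epsilon), \tag{4.1}$$

$$C_{\rm list}(q,p)=\log(1/p). \tag{4.2}$$

As $\epsilon\log(q/\epsilon)\to0$, with $q$ fixed or varying,

$$C_+(q,\epsilon)=R(q,\epsilon)+\Big(1-\frac1q\Big)\log e+o(1). \tag{4.3}$$

**Proof:** The lower bounds are Theorem 1, Theorem 2, and Theorem 5 of the appendix.

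For the upper bound in (4.2), give each datum a table of the first kind with parameter $p$. List the data whose tables accept the address.

For (4.1), give datum $j\ge1$ a table of the first kind with parameter $p_j=\eta/j$, and give datum $0$ no table. As in a Bloom map [18], return the largest datum whose table accepts. Return $0$ if none does. A false acceptance by table $j$ can harm only the $j$ smaller data, so the error probability is at most

$$\frac1q\sum_{j=1}^{q-1}jp_j=\frac{(q-1)\eta}q=\epsilon .$$

By Lemma 2 the cost is at most $R(q,\epsilon)+\gamma$, and $\gamma$ is arbitrary.

For (4.3), use tables of the second kind with the same parameters. Since $\frac1q\sum_jp_j\le\epsilon$, the cost is at most $R(q,\epsilon)+(1-1/q+\epsilon)\log e+\gamma$. ∎

## 4.3. Figures of Merit

With the most informative single-address detector, Mumme's retrievable-fraction [16, (5.66)] becomes

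$$\mu=\frac{M\cdot I(D_1;T_M\mid A_1)}{H(T_M)}.$$

**Corollary 2:** Every $(M,\epsilon)$-memory with $H(T_M)>0$ has $\mu\le(\log q)/R(q,\epsilon)$. As $\epsilon\log(q/\epsilon)\to0$, large memories with long addresses attain this bound to within a factor $1-o(1)$.

**Proof:** If $R\le\log q$, the bound follows from $\mu\le1$. Otherwise let $I\le\log q$ be the datum-information. Relations (2.3) and (3.1) give

$$\mu\le\frac I{I+R-\log q}\le\frac{\log q}R.$$

By (2.4), the construction for (4.1) has $\mu\ge(\log q-\varphi)/(R+\gamma)$. ∎

Thus, for data of a fixed length, the retrievable-fraction of any superposed memory tends to zero as its error tends to zero.

For $q=2$, a list-detector of ambiguity $p$ identifies a fraction $1-p$ of the stored bits and declines to guess the others. By (4.2), the best limiting number of bits identified per bit of entropy is $(1-p)/\log(1/p)$. Its supremum is $\ln2$, approached as $p\to1$. This constant, familiar from the Willshaw net [19], is therefore the ceiling for every superposed memory that stores balanced bits and never guesses.

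## 4.4. Consequences for the Linear-Associator

Suppose each item adds $\pm1$ to each of $N$ weights. This includes the outer-product rule with any $\pm1$ codes.

An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log 2\pi e(\sigma^2+\frac1{12})$. For a weight $W$ at load $M$, the integer $(W+M)/2$ has variance at most $M/4$. Theorem 1 shows that an $(M,\epsilon)$-memory of this type must have

$$N\ \ge\ \frac{2M\,[R(q,\epsilon)-\varphi(q,\epsilon)]}{\log\big(\pi e(M+1/3)/2\big)}. \tag{4.4}$$

Let each datum be one of $q=M$ output-prototypes, and let $\epsilon=M^{-c}$ for a fixed $c>0$. Then (2.2) and (4.4) give

$$\frac MN\le\frac{1+o(1)}{2(1+c)}.$$

Counting only the data gives Mumme's bound of half an item per weight. If a single-address detector is to misread at most one item on average, the bound becomes a quarter.

As a numerical illustration, [16, section 4.2.5] sizes a matrix for nearly perfect retrieval of 50,000 items of 18 bits, and arrives at 106,200 weights. For $q=2^{18}$ and $\epsilon=1/50{,}000$ we have $R-\varphi>32.16$. More than 14 bits per item are address-information, and (4.4) requires more than 181,000 weights.

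# Chapter 5. Summary

## 5.1. Contributions

An accurate superposed memory must partly record which addresses it holds, although it is never asked. For independent items with uniform data, this cost has been evaluated to within $o(1)$ bits per item as $\epsilon\log(q/\epsilon)\to0$, in the limit of many items and long addresses. For single bits the results compare as follows.

| Kind of memory | Least entropy per stored bit |
|---|---|
| Computed from all items at once [5] | $1+o(1)$ |
| Superposed, with one spare write | $\frac12\log(1/2\epsilon)+o(1)$ |
| Additive | $\frac12\log(e/2\epsilon)+o(1)$ |

## 5.2. Limitations and Future Directions

The constructions minimize entropy at the stated load. They use long addresses, and the OR-tables have larger entropy when partly filled. Minimizing the greatest entropy met during filling is a separate problem. We do not claim that the $\pm1$ associator attains (4.4), or that the constant term in Corollary 1 is sharp.

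For fixed $\epsilon$, the gap $\varphi$ in (4.1) remains. We also have not decided whether the ceiling $\ln 2$ extends to the mutual information supplied by an inaccurate detector that guesses, when the memory must work over a range of loads. Noisy addresses and non-uniform data are not treated.

# Appendix A. The Additional Cost of Additive Memory

**Theorem 5:** For every $\gamma>0$ there is a $\delta>0$ such that every additive $(M,\epsilon)$-memory with $M\ge1/\delta$ and $\epsilon\log(q/\epsilon)\le\delta$ satisfies

$$\frac{H(T_M)}M\ge R(q,\epsilon)+\Big(1-\frac1q\Big)\log e-\gamma .$$

In a group, the entropy of the trace is a sum of contributions from all smaller loads. If the error at load $uM$ were at most $u\epsilon$, Theorem 1 would gain $(1-1/q)\log(1/u)$ at that load, and $\int_0^1\log(1/u)\,du=\log e$. The same integral motivates the filter bound of [11]. A given detector need not improve in this way at smaller loads, so we first prove a substitute.

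## A.1. Errors That Can Be Foreseen from Part of the Load

We use the following case of Finner's inequality [6]. Suppose that events $B_1,\ldots,B_r$ are determined by subsets of a family of independent variables, and that each variable belongs to at most $j$ of the subsets. Then

$$P(B_1\cap\cdots\cap B_r)\le\prod_iP(B_i)^{1/j}. \tag{A.1}$$

Fix an integer $K\ge2$, suppose $M\ge K$, and put

$$\ell=\lfloor M/K\rfloor,\qquad \kappa=(2^KK^3)^{-K}.$$

**Lemma 3:** Let $\mathcal E$ be an event that is symmetric in $X_1,\ldots,X_M$ and has probability $w\le\kappa$. For $1\le j\le K$, let $Y=P(\mathcal E\mid X_1,\ldots,X_{j\ell})$. Then

$$E\big[Y\,\mathbf 1\{Y\ge1/K\}\big]\le\frac{j+1}K\,w .$$

**Proof:** The case $j=K$ is immediate, so let $j<K$. Divide the first $K\ell$ items into $K$ equal blocks and place the blocks on a circle, as in Katona's method [9].

For $i=1,\ldots,K$, consider the arc of $j$ consecutive blocks starting at block $i$. Let $B_i$ be the event that the conditional probability of $\mathcal E$, given the items of this arc, is at least $1/K$. By Markov's inequality $P(B_i)\le Kw\le1$. By symmetry, $P(\mathcal E\cap B_i)$ is the expectation to be bounded.

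Each block lies in $j$ arcs. By (A.1) and a union bound, the probability that more than $j$ of the events $B_i$ occur is at most

$$2^K(Kw)^{(j+1)/j}\le2^K(Kw)^{1+1/K}\le2^KK^2\kappa^{1/K}w=w/K .$$

Finally,

$$\sum_i\mathbf 1_{\mathcal E\cap B_i}\le j\,\mathbf 1_{\mathcal E}+K\,\mathbf 1\{\text{more than $j$ of the $B_i$ occur}\}.$$

Take expectations and divide by $K$. ∎

## A.2. Information at Smaller Loads

Put $J_k=I(X_1;T_k)$ and

$$\Delta=\varphi(q,\epsilon)+\frac\epsilon\kappa\log\Big(1+\frac{Kq}\epsilon\Big).$$

**Lemma 4:** Every $(M,\epsilon)$-memory satisfies, for $1\le j\le K$,

$$J_{j\ell}\ \ge\ R(q,\epsilon)+\Big(1-\frac1q\Big)\log\frac{K-1}{j+1}-\Delta .$$

**Proof:** Put $n=j\ell$ and $u=(j+1)/(K-1)$. Let $U$ be the trace of $M-n$ independent items, and define

$$y_{a,d}(s)=P\big(\rho(s\oplus t(a,d)\oplus U,a)\ne d\big),\qquad \epsilon_{a,d}=E\,y_{a,d}(T_n).$$

Then $\epsilon_{a,d}$ is the error probability at load $M+1$ for the item $(a,d)$, and its average is at most $\epsilon$. Call $(a,d)$ **good** if $\epsilon_{a,d}\le\kappa$. The fraction of pairs that are not good is at most $\epsilon/\kappa$. Define

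$$\hat y_{a,d}=\frac K{K-1}\,y_{a,d}\,\mathbf 1\{y_{a,d}\ge1/K\},\qquad \theta(a,s)=\sum_{d':\,(a,d')\text{ good}}\hat y_{a,d'}(s),\qquad f=1+\frac\theta{u\eta}.$$

For a good pair, apply Lemma 3 to the event $\{\rho(T_M\oplus t(a,d),a)\ne d\}$. It gives $E\hat y_{a,d}(T_n)\le u\,\epsilon_{a,d}$. Hence $E\theta(A',T_n)\le uq\epsilon$, and

$$Ef(A',T_n)\le q. \tag{A.2}$$

Next condition on $A_1=a$ and on the trace $s$ of items $2,\ldots,n$. For $d\ne d'$, commutativity gives

$$y_{a,d'}(s\oplus t(a,d))+y_{a,d}(s\oplus t(a,d'))\ge1 .$$

If one term is below $1/K$, the other exceeds $1-1/K\ge1/K$. The inequality therefore remains true with $\hat y$ in place of $y$.

Apply Lemma 1 to the $r_a$ data that are good at $a$, and use $f\ge1$ for the others. Since $u\eta\ge\epsilon/K$,

$$\begin{aligned}
\sum_d\log f(a,s\oplus t(a,d))&\ge\sum_{i=0}^{r_a-1}\log\Big(1+\frac i{u\eta}\Big)\\
&\ge\sum_{i=1}^{q-1}\log\frac i{u\eta}-(q-r_a)\log\Big(1+\frac{Kq}\epsilon\Big).
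\end{aligned}$$

Divide by $q$ and average over $a$ and $s$. Together with (2.5) and (A.2), this gives

$$I(A_1;T_n)\ge R(q,\epsilon)+\Big(1-\frac1q\Big)\log\frac1u-\log q-\frac\epsilon\kappa\log\Big(1+\frac{Kq}\epsilon\Big).$$

Adding (2.4) completes the proof. ∎

## A.3. Proof of Theorem 5

Translation in a group is a bijection, so $H(T_k\mid X_k)=H(T_{k-1})$. Thus $H(T_k)-H(T_{k-1})=J_k$, and

$$H(T_M)=\sum_{k=1}^MJ_k .$$

By the data-processing inequality, $J_k$ is non-increasing in $k$. For $(j-1)\ell<k\le j\ell$, bound $J_k\ge J_{j\ell}$ by Lemma 4. For $K\ell<k\le M$, use $J_k\ge J_M\ge R-\varphi$, which follows from (2.4) and (3.1). Summing gives

$$\frac{H(T_M)}M\ \ge\ R(q,\epsilon)-\Delta+\Big(1-\frac1q\Big)\frac{K\ell}M\cdot\frac1K\log\frac{(K-1)^K}{(K+1)!}.$$

By Stirling's formula, $\frac1K\log[(K-1)^K/(K+1)!]$ tends to $\log e$. Choose $K$ so that it is within $\gamma/2$ of this limit. With $K$ fixed, $K\ell/M\to1$ as $M\to\infty$, and $\Delta\to0$ as $\epsilon\log(q/\epsilon)\to0$, uniformly in $q$. A sufficiently small $\delta$ therefore gives the theorem. ∎
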